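# On the Inertia of Elastic Distance Matrices: Half of the Eigenvalues Are Positive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marteau and Gibet measure how far an elastic distance is from definiteness by counting the positive eigenvalues of its matrix on a training set. A Euclidean distance matrix has only one. We ask what this count becomes on large training sets. For long time series made of an arbitrary bounded signal and independent noise, we prove that about half of the eigenvalues are positive and half are negative, for all sample sizes outside a set of small logarithmic density. The result covers Dynamic Time Warping (DTW) with the usual squared cost. For multivariate series with the Euclidean norm it also covers the two metrics ERP and TWED. It holds with or without a corridor, and for the Gaussian distance substituting kernels at every bandwidth. The proof rests on a general theorem: if a bounded kernel is hard to approximate in low rank then, at most sample sizes, a diagonal congruence and a correction of small rank turn its Gram matrix into a matrix with a nearly semicircular spectrum.

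**Index Terms.** Edit distance, Dynamic Time Warping, Definiteness, Inertia, Random kernel matrix, Semicircle law.

## 1 Introduction

Elastic distances such as DTW [2], the Edit distance with Real Penalty (ERP) [3] and the Time Warp Edit Distance (TWED) [4] compare time series by minimizing a cost over alignments. Kernels obtained by substituting them for the Euclidean distance are indefinite. Marteau and Gibet [1] construct recursive replacements for these kernels, and find that the replacement helps most when the distance matrix is far from definiteness. They quantify this by the proportion $\#Pev/\#Ev$ of positive eigenvalues, and by the share $\Delta_p$ of the positive spectrum that is not carried by the largest eigenvalue.

Their Table 4 shows a regularity that is not discussed there. On the five largest training sets, which come from unrelated fields, between 41% and 50% of the DTW eigenvalues are positive. The proportions are smaller for ERP and TWED, and it is tempting to credit the triangle inequality. This raises a question: *is there a universal value for the proportion of positive eigenvalues, and does being a metric protect against it?*

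Our contributions are the following.

1. We show that the value is one half, for most sample sizes, whenever the series are long and noisy and the local cost is curved. The metrics ERP and TWED are no exception.
2. We show that no corridor and no choice of bandwidth changes this value. With a fixed corridor, sample sizes polynomial in the length already exhibit it in the distance matrix.
3. We prove a criterion for balanced inertia that applies to an arbitrary bounded kernel on an arbitrary probability space.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the results, Section 5 compares them with the published counts, and Section 6 concludes. Appendix A proves the general criterion, and Appendix B verifies it for elastic distances.

## 2 Related works

The indefiniteness of elastic distances is known from finite counterexamples: see [5] for the Levenshtein distance and [1] for DTW, ERP and TWED. Such examples say nothing about the proportion of offending eigenvalues. The usual remedies either sum over alignments [6], [1] or correct the spectrum of the Gram matrix [7].

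Distance matrices of random points have been studied in other settings. Bogomolny, Bohigas and Schmit [8] describe the spectrum in cases with a single positive eigenvalue. Closest to our question, Kroshnin, Ma and Stepanov [9] study the limits of the numbers of positive and negative eigenvalues of squared distance matrices. Our concern is with proportions, in a case where both numbers tend to infinity. Koltchinskii and Giné [10] show that the normalized spectrum of a Gram matrix converges in $\ell_2$ to that of the integral operator. This does not determine the signs of the bulk of the eigenvalues, which tend to zero in that normalization.

Semicircular spectra for kernel matrices were found by Cheng and Singer [11], and by Do and Vu [12] for more general data. They treat inner-product kernels whose dimension grows in proportion to the sample size, and they use orthogonal polynomial expansions. No such expansion is available for a minimum over alignments, and our kernel may stay fixed while the sample grows.

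We borrow several classical ideas: diagonal scaling [13], the search for a scale at which a monotone quantity stalls, as in regularity lemmas [14], Hörmander's bound for oscillatory integral operators [15], and the splitting of a law that dominates a fixed one [16]. Jain and Schultz [17] show that ties between optimal warping paths form a null set. These ties nevertheless drive our proof.

## 3 Notations and mathematical backgrounds

### 3.1 Kernels and inertia

For a real symmetric matrix $M$, let $\iota_+(M)$ and $\iota_-(M)$ be its numbers of positive and negative eigenvalues. They are invariant under congruence, and a perturbation of rank $k$ changes each by at most $k$. Deleting a row and the corresponding column lowers each by $0$ or $1$.

Let $(\mathcal X,\mu)$ be a probability space. All sets and functions are measurable. A function $F(x,y)$ has *rank at most $k$* if it equals $\sum_{j\le k}\phi_j(x)\psi_j(y)$ at every point. For $R\in L^2(\mu\otimes\mu)$, let $s_1(R)\ge s_2(R)\ge\cdots$ be the singular values of its integral operator. If $F\in L^2$ has rank at most $k$, von Neumann's trace inequality gives

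$$\Big|\iint RF\Big|\le\Big(\sum_{j\le k}s_j(R)^2\Big)^{1/2}\|F\|_2. \tag{1}$$

**Definition 3.1.** For $\mathcal E\subset\mathbb N$, put
$$D_N(\mathcal E)=\frac1{\log N}\sum_{t\in\mathcal E,\ t\le N}\frac1t .$$
The *upper logarithmic density* of $\mathcal E$ is $\limsup_N D_N(\mathcal E)$.

### 3.2 Elastic distances

Series have $n$ samples in $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. A path takes steps $(1,0)$, $(0,1)$ and $(1,1)$ inside the corridor $|i-j|\le w$, where $w\in\{1,2,\dots,\infty\}$. Each distance $\delta(x,y)$ below is the least cost of a path.

For **DTW**, the path runs from $(1,1)$ to $(n,n)$ and pays $|x_i-y_j|^q$ at each of its points, with $q\in\{1,2\}$.

For ERP and TWED we set $q=1$, and the path runs from $(0,0)$ to $(n,n)$. A step into $(i,j)$ deletes item $i$ of $x$ at cost $g_i(x)$, deletes item $j$ of $y$ at cost $g_j(y)$, or matches the two items.

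- For **ERP**, $g_i(x)=|x_i|$ and a match costs $|x_i-y_j|$. Other gap values reduce to this one by a translation.
- For **TWED**, with $x_0=y_0=0$ and parameters $\nu,\lambda\ge0$, we have $g_i(x)=|x_i-x_{i-1}|+\nu+\lambda$. A match costs $|x_i-y_j|+|x_{i-1}-y_{j-1}|+2\nu|i-j|$.

**Definition 3.2.** Such a distance is *curved* if $q=2$ or $d\ge2$. Equivalently, $|\cdot|^q$ has a nonzero Hessian away from the origin.

**Definition 3.3.** A *transform* is a continuous function $\varphi:[0,\infty)\to\mathbb R$ that is smooth, with nonvanishing derivative, on $(0,\infty)$. Examples are $s$, $\sqrt s$, $e^{-s/\sigma}$ and $e^{-s^2/2\sigma^2}$.

### 3.3 Data model

Fix $\beta\ge0$ and a bounded, continuous, positive density $f$ on $\mathbb R^d$ with a finite fourth moment. A Gaussian density of any variance will do.

**Definition 3.4.** A *noisy series* is $X=Y+\zeta$. The signal $Y$ is any random series whose samples have norm at most $\beta$. The noise $\zeta$ is independent of $Y$ and has independent samples of density $f$.

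The signal may thus have any class structure, dependence in time or random warping.

## 4 The inertia of elastic distance matrices

### 4.1 Main result

**Theorem 4.1 (Half law).** *Fix a curved distance $\delta$, the data parameters $\beta$ and $f$, and $\gamma>0$. There is an $n_0$ with the following property. Let $X_1,X_2,\dots$ be independent copies of a noisy series of length $n\ge n_0$, let $\varphi$ be a transform, and put*
$$M_N=\big(\varphi(\delta(X_i,X_j))\big)_{i,j\le N}.$$
*There is a nonrandom set $\mathcal E$ of upper logarithmic density at most $\gamma$ such that, for every $N\notin\mathcal E$,*
$$\Big|\frac{\iota_+(M_N)}N-\frac12\Big|\le\gamma\quad\text{and}\quad\Big|\frac{\iota_-(M_N)}N-\frac12\Big|\le\gamma$$
*with probability at least $1-2e^{-\gamma^2N/2}$.*

*If $w<\infty$ and $\varphi(s)=s$, then moreover $D_N(\mathcal E)\le\gamma$ for all $N\ge n^A$, where $A$ depends neither on $n$ nor on the law of the signal.*

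In particular, if the proportion of positive eigenvalues has a limit, the limit lies within $\gamma$ of $1/2$. Also, on the event in the theorem, any correction that makes $M_N$ positive semidefinite has rank at least $(1/2-\gamma)N$.

### 4.2 Rough kernels

**Definition 4.2.** Let $0<\varepsilon<1$ and $0<c\le1$. A symmetric kernel $K:\mathcal X^2\to[-1,1]$ is *$(\varepsilon,c)$-rough* if
$$\iint_{S\times S'}(K-F)^2\,d\mu\,d\mu\ \ge\ c\,k^{-\varepsilon}$$
for all $k\ge1$, all real $F$ of rank at most $k$, and all sets with $\mu(S)+\mu(S')\ge1+\varepsilon$.

The sets $S,S'$ play the role of Hall's matching condition. Some such condition is needed: a kernel that vanishes on $S\times S$, with $\mu(S)$ near $1$, has few nonzero sample eigenvalues however irregular it is elsewhere.

**Theorem 4.3.** *For every $\gamma>0$ there are $\varepsilon>0$ and $A$ with the following property. For every $(\varepsilon,c)$-rough kernel $K$ there is a set $\mathcal E$ with $D_N(\mathcal E)\le\gamma$ for all $N\ge(2/c)^A$, such that for $t\notin\mathcal E$ and independent $X_i\sim\mu$,*
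$$\mathbb E\,\iota_\pm\big((K(X_i,X_j))_{i,j\le t}\big)\ge(1/2-\gamma)\,t .$$

The proof is in Appendix A. We minimize an energy over the two operations that nearly preserve inertia, diagonal congruence and low-rank correction. Roughness forces the minimum to decrease slowly with the sample size. Wherever it stalls, a near-minimizer has a nearly semicircular spectrum.

**Proposition 4.4.** *Fix a curved distance $\delta$, the parameters $\beta$ and $f$, and $\varepsilon\in(0,1)$. There is an $n_0$ such that the following holds for every noisy series of length $n\ge n_0$, with law $\mu$, and every transform $\varphi$. For some set $E$ of series and some $D,c>0$, the kernel $K=D^{-1}\mathbf 1_{E\times E}\,\varphi(\delta)$ is $(\varepsilon,c)$-rough. If $w<\infty$ and $\varphi(s)=s$, one can take $c=c_0n^{-2q-2}$, with $c_0>0$ independent of $n$ and of the signal.*

The proof is in Appendix B. Two oscillations in opposite phase can be aligned by a shift to the left or to the right. The distance has a crease where these two alignments tie, and the crease is curved in many directions. A long noisy series is very likely to contain such an oscillation.

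**Proof of Theorem 4.1.** Apply Theorem 4.3, with $\gamma/2$, to the kernel of Proposition 4.4. Up to a positive factor, its Gram matrix is a principal submatrix of $M_N$ padded with zeros. Hence $\mathbb E\,\iota_\pm(M_N)\ge(1-\gamma)N/2$ for $N\notin\mathcal E$.

Changing one series changes $\iota_\pm(M_N)$ by at most $1$. By McDiarmid's inequality [18], each count is below $(1/2-\gamma)N$ with probability at most $e^{-\gamma^2N/2}$. The upper bounds follow from $\iota_++\iota_-\le N$, and the last assertion follows from the value of $c$. ∎

### 4.3 The second measure of deviation

The other statistic of [1] is $\Delta_p=1-\lambda_{\max}/\sum_{\lambda_i>0}\lambda_i$, where the $\lambda_i$ are the eigenvalues of the distance matrix. Its behavior is a by-product of roughness.

**Corollary 4.5.** *For a curved distance and noisy series of sufficiently large fixed length, $\Delta_p\to100\%$ almost surely as $N\to\infty$.*

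**Proof.** A trace class operator satisfies $\sum_{j>k}s_j^2=O(1/k)$. So the kernel of Proposition 4.4 with $\varepsilon=1/2$ is not trace class. It is a multiple of a compression of $\delta$, so $\delta$ is not trace class either.

Since $\delta$ is square integrable and vanishes on the diagonal, the spectrum of $M_N/N$ converges almost surely, in $\ell_2$ up to rearrangement, to that of its integral operator [10, Theorem 3.1]. Thus $\lambda_{\max}/N$ stays bounded, while $\sum|\lambda_i|/N\to\infty$ by Fatou's lemma. The trace is zero, so the positive eigenvalues carry half of this sum. ∎

## 5 Discussion

We ran no new experiments. The following counts of positive eigenvalues are those of [1, Table 4] for its five largest training sets.

| Data set | $N$ | DTW | ERP | TWED |
|---|---|---|---|---|
| 50 Words | 450 | 218 | 119 | 93 |
| Swedish Leaf | 500 | 206 | 24 | 23 |
| Face (all) | 560 | 242 | 83 | 41 |
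| Two Patterns | 1000 | 453 | 259 | 226 |
| Wafer | 1000 | 497 | 137 | 39 |

These series are univariate. DTW was run with the L2 cost, which we read as the usual squared difference, and ERP and TWED with the L1 cost. Hence DTW is the only curved distance in the table, as well as the only one that is not a metric. Theorem 4.1 separates the two properties: with a curved cost, the metrics obey the half law too. The agreement with the table is only qualitative, because the constants in our proof are far too large to apply at these sizes.

The threshold $n_0$ must depend on the noise. For a fixed signal with distinct samples and very weak noise, nearly all series are pairwise aligned along the diagonal. The DTW matrix then has a large principal submatrix of squared Euclidean distances, and so has few positive eigenvalues.

## 6 Conclusion

For long noisy series and curved local costs, indefiniteness affects half of the spectrum at most sample sizes. The triangle inequality, corridors and bandwidth tuning do not prevent it.

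Two questions remain open. We do not know whether the exceptional set of sample sizes can be removed. Our method also does not cover univariate series with the cost $|x_i-y_j|$, where the creases are flat.

## Appendix A: Proof of Theorem 4.3

### A.1 A semicircle law

**Lemma A.1.** *For every $\gamma>0$ there is an $\eta>0$ with the following property. Let $t\ge1/\eta$ be an integer, let $R$ be a real symmetric kernel, and put $\rho(x)=\int R(x,y)^2d\mu(y)$. Suppose that*

1. *$|R|\le\eta\sqrt t$ everywhere, including on the diagonal;*
2. *$\int|\rho-1|\,d\mu\le\eta$;*
3. *$\sum_{j\le t}s_j(R)^2\le\eta$.*

*Then $H=t^{-1/2}(R(X_i,X_j))_{i,j\le t}$ satisfies $\mathbb E\,\iota_\pm(H)\ge(1/2-\gamma)t$.*

**Proof.** It suffices to show that the mean spectral distribution of $H$ tends to the semicircle law along any sequence of instances with $\eta\to0$. Fix $z$ with $\operatorname{Im}z\ge4$ and put $G=(H-z)^{-1}$. The Stieltjes transform $m=m(z)$ of the semicircle law satisfies $z+m=-1/m$ and $|m|\le1/4$. By exchangeability, it is enough to prove $\mathbb EG_{11}\to m$. Implied constants may depend on $z$.

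Exchangeability and $\sum_j|G_{j1}|^2\le1$ give $\mathbb E|G_{21}|^2=O(1/t)$. Condition 2 gives $\mathbb EH_{12}^2=O(1/t)$.

*Removing two points.* Let $\Gamma$ be the resolvent at $z$ of the submatrix indexed by $3,\dots,t$. The following functions depend only on $X_3,\dots,X_t$:
$$u(x)=t^{-1/2}(R(x,X_j))_{j\ge3},\qquad B(x,y)=u(x)^{T}\Gamma u(y),$$
$$g(x)=\big(t^{-1/2}R(x,x)-B(x,x)-z\big)^{-1},\qquad \psi=\overline{g-m},\qquad\chi=\mathbf 1\{|u|^2\le2\}.$$
Since $\operatorname{Im}B(x,x)\ge0$, we have $|g|\le1/4$. Subscripts on these functions denote evaluation at $X_1$ and $X_2$. With $Z=H_{12}-B_{12}$, the Schur complement formula gives
$$G_{11}=\frac{g_1}{1-g_1g_2Z^2},\qquad G_{21}=\frac{-g_1g_2Z}{1-g_1g_2Z^2}. \tag{2}$$

Given $X_1$, the variable $|u(X_1)|^2$ has mean $(1-2/t)\rho(X_1)$ and variance at most $\eta^2\rho(X_1)$. By condition 2, $\mathbb E\chi_1\to1$, and then
$$t\,\mathbb E\big[H_{12}^2(1-\chi_1\chi_2)\big]\le2\,\mathbb E\big[\rho(X_1)(1-\chi_1)\big]\to0. \tag{3}$$
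When $\chi_1\chi_2=1$ and $\eta\le1/2$, we have $|Z|\le1$ and $|g_1|,|g_2|\ge1/(1+|z|)$. Then (2) gives $|Z|=O(|G_{21}|)$. Therefore
$$\mathbb E\,\chi_1\chi_2|Z|^2=O(1/t),\qquad\mathbb E\,\chi_1\chi_2|B_{12}|^2=O(1/t). \tag{4}$$

*The self-consistent equation.* Multiply $1+zG_{11}=\sum_jH_{1j}G_{j1}$ by $\overline{G_{11}-m}$ and take expectations:
$$\mathbb E\big[(1+zG_{11})\overline{(G_{11}-m)}\big]=(t-1)\,\mathbb E\big[H_{12}G_{21}\overline{(G_{11}-m)}\big]+O(\eta).$$
By (3) and Cauchy–Schwarz, inserting $\chi_1\chi_2$ on the right costs $o(1)$. Where $\chi_1\chi_2=1$, (2) gives $G_{11}=g_1+O(|Z|^2)$ and $G_{21}=-g_1g_2Z+O(|Z|^2)$. Using (4) and $|H_{12}|\le\eta$, we get
$$\mathbb E[(1+zg_1)\psi_1]=-t\,\mathbb E[\chi_1\chi_2H_{12}^2g_1g_2\psi_1]+t\,\mathbb E[\chi_1\chi_2H_{12}B_{12}g_1g_2\psi_1]+o(1).$$

Given $X_3,\dots,X_t$, the factor that multiplies $H_{12}$ in the last expectation is a function of $(X_1,X_2)$ of rank at most $t$. By (1), condition 3 and (4), that term is $O(t\cdot t^{-1/2}\sqrt\eta\cdot t^{-1/2})=o(1)$.

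In the other term, remove $\chi_1\chi_2$ by (3) and write $g_2=m+\overline{\psi_2}$. By condition 2, the part containing $m$ equals $-m\,\mathbb E[g_1\psi_1]+o(1)$. Since $1+(z+m)g_1=-\overline{\psi_1}/m$, we obtain
$$\frac1m\,\mathbb E|\psi_1|^2=\mathbb E\big[R(X_1,X_2)^2g_1\psi_1\overline{\psi_2}\big]+o(1).$$
The left side has modulus at least $4\,\mathbb E|\psi_1|^2$. By $2|\psi_1\psi_2|\le|\psi_1|^2+|\psi_2|^2$ and condition 2, the right side has modulus at most $\frac14\mathbb E|\psi_1|^2+o(1)$. Hence $\mathbb E|\psi_1|^2\to0$, and $\mathbb EG_{11}\to m$. ∎

### A.2 A monotone energy

**Definition A.2.** Let $t\ge1$ be real. Consider a function $v:\mathcal X\to(0,t]$ and a real symmetric kernel $F$ of finite rank, and put
$$R(x,y)=\sqrt{v(x)v(y)}\,\big(K(x,y)-F(x,y)\big).$$
The pair $(v,F)$ is *$t$-admissible* if $|R|\le\sqrt t$ everywhere. Its energy is
$$\Phi_t(v,F)=\frac{\operatorname{rank}F}{t}+\|R\|_2^2-2\int\log v\,d\mu .$$
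Let $\Psi(t)$ be the infimum of $\Phi_t$ over $t$-admissible pairs.

The function $\Psi$ is nonincreasing. The bound $v\le t$ and the pair $(1,0)$ show that $-2\log t\le\Psi(t)\le1$.

**Lemma A.3.** *If $K$ is $(\varepsilon,c)$-rough, then*
$$\Psi(t)\ge-3\varepsilon\log t-2\log(2+2\log t)-\log(1/c).$$

**Proof.** Put $\Lambda=2+2\log t$. We need only consider pairs of energy at most $2$. They satisfy $\operatorname{rank}F\le t\Lambda$ and $\|R\|_2^2\le\Lambda$.

Let $v^*$ be the decreasing rearrangement of $v$ on $(0,1)$, so that $\mu\{v\ge v^*(s)\}\ge s$. For $\varepsilon<s<1$, apply roughness to $S=\{v\ge v^*(s)\}$ and $S'=\{v\ge v^*(1+\varepsilon-s)\}$. This gives
$$v^*(s)\,v^*(1+\varepsilon-s)\,c\,(t\Lambda)^{-\varepsilon}\le\Lambda .$$
Take logarithms, integrate over $s\in(\varepsilon,1)$, and use $v^*\le t$ on $(0,\varepsilon)$. The result is $2\int\log v\le2\varepsilon\log t+\log(\Lambda^2t^\varepsilon/c)$. The other two terms of the energy are nonnegative. ∎

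**Lemma A.4.** *Let $t\ge L\ge16$ be integers with $\Psi(t/L)-\Psi(Lt)<1/L$. Then there is a pair $(v,F)$ with $\operatorname{rank}F\le t/L$ whose kernel $R$ satisfies conditions 1–3 of Lemma A.1 with $\eta=19L^{-1/2}$.*

**Proof.** Choose a $(t/L)$-admissible pair with $\Phi_{t/L}\le\Psi(Lt)+1/L$. Condition 1 holds by admissibility. We have
$$\Psi(Lt)\le\Phi_{Lt}\le\Phi_{t/L}\le\Psi(Lt)+1/L .$$
Hence $(L-1/L)\operatorname{rank}F/t\le1/L$, which gives the rank bound. Moreover, no $Lt$-admissible modification of the pair lowers $\Phi_{Lt}$ by more than $1/L$. We test three modifications.

First replace $v$ by $v/2$. This gives $\frac34\|R\|_2^2\le2\log2+1/L$, so $\|R\|_2^2\le2$.

Next replace $v$ by $v(1+h)$, where $h=-L^{-1/2}\operatorname{sign}(\rho-1)$. Since $-\log(1+h)\le-h+h^2$, the change in energy is at most
$$2\int h(\rho-1)\,d\mu+\frac{\|R\|_2^2+2}L\le-\frac{2}{\sqrt L}\int|\rho-1|\,d\mu+\frac4L .$$
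Thus $\int|\rho-1|\le3L^{-1/2}$, which gives condition 2.

Finally, let $\lambda_j$ be the $t$ nonzero eigenvalues of $R$ of largest modulus, or all of them if there are fewer. Let $\phi_j$ be corresponding real orthonormal eigenfunctions, defined everywhere. Put $\sigma=\sum\lambda_j^2\le2$ and $R_1(x,y)=\sum\lambda_j\phi_j(x)\phi_j(y)$, and let
$$W=\Big\{\sum\lambda_j^2\phi_j^2\le\tfrac12\sqrt L,\quad\sum\phi_j^2\le\tfrac12t\sqrt L\Big\}.$$
Markov's inequality gives $\mu(W^c)\le6L^{-1/2}$. Cauchy–Schwarz gives $|R_1|\le\frac12\sqrt{Lt}$ on $W\times W$. So $R'=R-\mathbf 1_{W\times W}R_1$ comes from an $Lt$-admissible pair with the same $v$ and with rank larger by at most $t$. Also
$$\|R'\|_2^2\le\|R-R_1\|_2^2+2\int_{W^c}\rho\,d\mu\le\|R\|_2^2-\sigma+18L^{-1/2}.$$
Therefore $\sigma\le18L^{-1/2}+2/L\le19L^{-1/2}$, which is condition 3. ∎

### A.3 End of the proof

Take $\eta$ from Lemma A.1 for $\gamma/2$. Choose an integer $L\ge16$ with $19L^{-1/2}\le\eta$ and $1/L\le\gamma/2$. Let $\mathcal E$ consist of the integers $t<L$ and of those $t\ge L$ with $\Psi(t/L)-\Psi(Lt)\ge1/L$.

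For $t\notin\mathcal E$, take the pair from Lemma A.4. The matrix $H$ is congruent to the Gram matrix of $K-F$. By Lemma A.1, the Gram matrix of $K$ has $\mathbb E\,\iota_\pm\ge(1-\gamma)t/2-t/L\ge(1/2-\gamma)t$.

It remains to bound $\mathcal E$. For any level $y$, the integers $t$ with $\Psi(Lt)<y<\Psi(t/L)$ lie within a factor $L^2$ of each other. Their reciprocals therefore sum to at most $1+2\log L$. Integrating over $y$ gives
$$\sum_{t=L}^N\frac{\Psi(t/L)-\Psi(Lt)}t\le(1+2\log L)\big(1-\Psi(LN)\big).$$
With Lemma A.3, for $N\ge3$,
$$\sum_{t\in\mathcal E,\ t\le N}\frac1t\le3\varepsilon L(1+2\log L)\log N+O_L\big(1+\log\log N+\log(1/c)\big).$$
Choose $\varepsilon$ so that the first term is at most $\frac\gamma2\log N$. The second is also at most $\frac\gamma2\log N$ once $N\ge(2/c)^A$, for some $A=A(\gamma)$. ∎

## Appendix B: Proof of Proposition 4.4

We fix $0<\varepsilon<1/5$ and prove roughness with parameter $5\varepsilon$. Fix also an integer $r\ge10+4/\varepsilon$.

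### B.1 A curved tie resists low-rank approximation

**Definition B.1.** An *$r$-tie* at $(a,b)$ is a pair of smooth positive functions $C_+(x,y)$ and $C_-(x,y)$ on a neighborhood $U$ of $(a,b)$, whose difference $Q=C_+-C_-$ satisfies, at $(a,b)$,
$$Q=0,\qquad\nabla_xQ\ne0,\qquad\nabla_yQ\ne0,\qquad\operatorname{rank}\partial_x\partial_yQ\ge r .$$

We use Hörmander's theorem [15]. If $\Theta$ is real and smooth on $\mathbb R^r\times\mathbb R^r$, and $\det\partial_x\partial_y\Theta\ne0$ on the support of $A\in C_c^\infty$, then the operator with kernel $Ae^{i\theta\Theta}$ has $L^2$ norm $O((1+|\theta|)^{-r/2})$. The bound is uniform when $A$ and $\Theta$ depend smoothly on a parameter in a compact set.

**Lemma B.2.** *Given an $r$-tie, there are compact sets $V,V'$ of positive volume with $V\times V'\subset U$, whose uniform probability measures $\pi,\pi'$ have the following property. For every transform $\varphi$ there is a $c_1>0$ such that*
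$$\iint_{S\times S'}\big(\varphi(\kappa+\min(C_+,C_-))-F\big)^2d\pi\,d\pi'\ge c_1k^{-\varepsilon}$$
*whenever $0\le\kappa\le1$, $k\ge1$, $\operatorname{rank}F\le k$ and $\pi(S)+\pi'(S')\ge1+\varepsilon$.*

**Proof.** Write the linear part of $Q$ at $(a,b)$ as $u(x)-u'(y)$, with $u(a)=u'(b)=0$. For a small $\tau>0$, let $V$ be the cylinder of radius $\tau$, with axis through $a$ along $\nabla u$, cut off by $|u|\le\tau$. Define $V'$ in the same way.

Some $r\times r$ minor of $\partial_x\partial_yQ$ does not vanish near $V\times V'$. Freeze the other variables, apply Hörmander's theorem, and integrate over the frozen variables. For every smooth $A$ this gives
$$\big\|\mathbf 1_{S\times S'}\,Ae^{i\theta Q}\big\|_{\rm op}=O\big((1+|\theta|)^{-r/2}\big), \tag{5}$$
uniformly in $S$ and $S'$. Take $A=1$ and recall that $r\ge10$. By Fourier inversion, the image of $\mathbf 1_{S\times S'}\,\pi\otimes\pi'$ under $Q$ has a density $p$. Its $C^3$ norm and its support are bounded uniformly in $S$ and $S'$.

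*A lower bound for $p(0)$.* On $V\times V'$ we have $Q=u-u'+O(\tau^2)$. The derivatives of $Q$ along the two axes, with respect to $u$ and $u'$, are $1+O(\tau)$ and $-1+O(\tau)$. For fixed $x$, the law of $Q(x,\cdot)$ under $\pi'$ thus has density at most $(1+O(\tau))/(2\tau)$. For $x$ outside a set of $\pi$-measure $O(\tau)$, this density is at least $(1-O(\tau))/(2\tau)$ on $[-\tau^2,\tau^2]$. The same holds with $x$ and $y$ exchanged.

Since $S\times S'$ is $S\times V'$ with $V\times(V'\setminus S')$ removed,
$$2\tau\,p(0)\ge\pi(S)-\pi'(V'\setminus S')-O(\tau)\ge\varepsilon/2$$
for small $\tau$. Fix such a $\tau$. It does not depend on $\varphi$.

*Testing against an oscillation.* The function to be approximated is $A_0+A_1|Q|$, where
$$A_0=\frac{\varphi(\kappa+C_+)+\varphi(\kappa+C_-)}2,\qquad A_1=-\frac12\int_0^1\varphi'(\kappa+C_-+sQ)\,ds .$$
Both are smooth, and $A_1$ does not vanish. Put $T=e^{i\theta Q}/A_1$ with $\theta\ge1$. From now on, integrals and norms are over $S\times S'$. By (5), and by integration by parts on each half-line,
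$$\iint(A_0+A_1|Q|)\,T=O(\theta^{-r/2})+\int|s|\,p(s)e^{i\theta s}ds=-\frac{2p(0)}{\theta^2}+O(\theta^{-3}).$$

Let $\Delta=\|A_0+A_1|Q|-F\|_2$. We may assume $\Delta\le1$, so that $\|F\|_2=O(1)$. Then (1) and (5) give $\iint FT=O(\sqrt k\,\theta^{-r/2})$. Since $T$ is bounded,
$$2p(0)\,\theta^{-2}\le C\big(\Delta+\theta^{-3}+\sqrt k\,\theta^{-r/2}\big).$$
Take $\theta=C'k^{1/(r-4)}$ with a large constant $C'$. The last two terms then contribute at most half of the left side. So $\Delta^2\ge c_1k^{-4/(r-4)}\ge c_1k^{-\varepsilon}$. ∎

### B.2 Elastic distances contain curved ties

A *context* $\xi$ specifies the position of a window of $\ell$ consecutive samples and the values of all samples outside it. We write $\xi[x]$ for the series with $x$ in the window. The *collars* are the $\ell'$ samples on each side of the window. Two contexts are *close* if they have the same window position and their samples differ by at most a sufficiently small amount, which may depend on $n$.

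**Lemma B.3.** *There are $\ell$, $\ell'$ and an $r$-tie on an open set $U\subset(\mathbb R^d)^\ell\times(\mathbb R^d)^\ell$, all independent of $n$, and a class of contexts called safe, with the following properties.*

*(a) For close safe contexts $\xi,\xi'$ there is a $\kappa\in[0,1]$ such that*
$$\delta(\xi[x],\xi'[y])=\kappa+\min\big(C_+(x,y),C_-(x,y)\big)\quad\text{on }U. \tag{6}$$
*If $w<\infty$, then (6) holds, with some $\kappa\ge0$, for any two safe contexts with the same window position.*

*(b) Except for DTW with $w=\infty$, a context is safe whenever its collar samples lie in the unit ball. For DTW with $w=\infty$ we have $\ell'=0$. In that case a random context with a fixed window position is safe with probability at least $1-\varepsilon$, provided that for every $s$, any $s$ of its samples have joint density at most $(2\|f\|_\infty)^s$.*

**Proof.** Choose an odd $m\ge r+1$, with $m>w$ if $w$ is finite. Fix a unit vector $\omega$, and let $\alpha>0$.

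*Step 1: a core with exactly two optimal paths.* Let $a^0_i=(-1)^{i-1}\alpha\omega$ for $1\le i\le m$. For TWED, add the samples $a^0_0=a^0_{m+1}=0$ and consider paths from $(0,0)$ to $(m+1,m+1)$. Put $b^0=-a^0$.

Let $P_\pm$ be the path that leaves the main diagonal at its first step, follows $j=i\pm1$, and returns at its last step. We claim that $P_+$ and $P_-$ are exactly the optimal paths for $(a^0,b^0)$.

- For DTW, a point costs $(2\alpha)^q$ if $i-j$ is even, and $0$ otherwise. Only $P_\pm$ have no even point besides their endpoints.
- For ERP, a deletion costs $\alpha$ and a match on the main diagonal costs $2\alpha$. The paths $P_\pm$ cost $2\alpha$, and the diagonal costs $2m\alpha$. Any other path has at least four deletions, or two deletions and a match on the main diagonal.
- For TWED, first ignore the terms in $\nu$ and $\lambda$, so that $P_\pm$ cost $4\alpha$. Call $(i,j)\in[1,m]^2$ *free* if $i-j$ is odd. Diagonal steps between free points cost $0$, and all other steps cost a positive multiple of $\alpha$. A path of cost at most $4\alpha$ therefore visits a free point. Reaching one costs at least $2\alpha$, with equality only for a deletion followed by a match, and symmetrically at the other end. So all paths other than $P_\pm$ cost at least $5\alpha$. The ignored terms do not depend on $\alpha$ and agree on $P_\pm$, so the claim holds for large $\alpha$.

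For DTW with $w=\infty$, the window is the core, and $\alpha$ is chosen in Step 4. In all other cases, fix $\alpha$ as above and form the window by adding a *guard* sample $z$ at each end of both cores. The vector $z$ is chosen in Step 3. In these cases take $\ell'=w+1$ if $w<\infty$, and $\ell'=1$ otherwise.

*Step 2: the tie.* Let $a$ be the first window. Let $b$ be the second window with a small vector $e\ne0$ added to every sample, where $e\perp\omega$ if $d\ge2$. Take $e$ and the neighborhood $U$ of $(a,b)$ so small that samples move by at most $\min(1,\alpha)$ from their unperturbed values, and that every optimal path for the cores is still one of $P_\pm$.

Let $C_\pm$ be the cost of $P_\pm$, together with the terms inside the window that come from aligning the guards along the diagonal. These functions are positive and smooth near $(a,b)$, since none of the norms in them vanishes there. Both windows are palindromes, and time reversal exchanges $P_+$ and $P_-$. Hence $Q(a,b)=0$.

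Number the alternating samples $1,\dots,m$. The term $|x_1-y_2|^q$ contributes a nonzero multiple of $e$ to $\nabla_{x_1}Q$. For DTW nothing else contributes. The other terms are $-|x_1|$ for ERP, and $-|x_1-x_0|-|x_1-y_0|$ for TWED. Their gradients have a negative component along $\omega$, which is orthogonal to $e$. So $\nabla_{x_1}Q\ne0$, and in the same way $\nabla_{y_1}Q\ne0$.

In $\partial_x\partial_yQ$, the block $(x_i,y_j)$ vanishes unless $j=i\pm1$. The block $(x_i,y_{i+1})$ is a nonzero multiple of the Hessian of $|\cdot|^q$ at $e$, which is nonzero because $\delta$ is curved. The rows $x_1,\dots,x_{m-1}$ and columns $y_2,\dots,y_m$ thus form a block triangular matrix of rank at least $m-1\ge r$. So $C_\pm$ is an $r$-tie.

*Step 3: the guards hold the path.* Write $x,y$ now for the full series. For ERP and TWED, call an item *heavy* if its deletion cost involves a guard. This cost is at least $|z|-O(1)$. We show that for large $|z|$, an optimal path matches each heavy item to the item with the same index. For DTW we show that it pairs each guard only with the guard of the same index. The cost then splits into terms that depend only on the contexts and terms that depend only on the windows, which gives (6). For close contexts, comparison with the diagonal gives $\kappa\le1$.

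Suppose first that $w<\infty$. An optimal path has a point with both indices in the left collar, and another with both indices in the right collar. These two points can be joined through the main diagonal at a cost bounded independently of $z$, $n$ and the contexts. The optimal path costs no more between them. The two guards are more than $w$ positions apart, so any other treatment of a guard costs at least $|z|-O(1)$. This is impossible for large $|z|$.

Suppose next that $w=\infty$, that $\delta$ is ERP or TWED, and that the contexts are close. The full diagonal path costs at most some $\kappa_0$ independent of $z$ and $n$. Put $\Sigma_i(x)=g_1(x)+\dots+g_i(x)$. A match of items $i$ and $j$ costs at least $|g_i(x)-g_j(y)|$. Therefore $|\Sigma_i(x)-\Sigma_j(y)|\le\kappa_0$ at each point of the diagonal path and of any optimal path.

It follows that $|\Sigma_i(x)-\Sigma_j(x)|\le2\kappa_0$ at each point $(i,j)$ of an optimal path. If $g_h(x)>2\kappa_0$, such a point satisfies neither $i<h\le j$ nor $j<h\le i$. So the path steps from $(h-1,h-1)$ to $(h,h)$. For large $|z|$ this applies to every heavy item.

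*Step 4: DTW without a corridor.* Let the window start at index $i_0$, and let $\tilde x$ be the context $\xi$ with zeros in the window. A *left chain* consists of an index $j<i_0$ and a nondecreasing sequence $(k_h)_{j<h\le i_0}$ with
$$j\le k_h<h,\qquad|\tilde x_h-\tilde x_{k_h}|\le9\alpha .$$
Right chains are defined by time reversal. Call $\xi$ safe if it has no chain.

For $i_0-j=s$ there are at most $4^s$ sequences. The constraints of each form a tree on $\{j,\dots,i_0\}$, and the value at $i_0$ is fixed. Under the density bound in (b), they hold with probability at most $(2\|f\|_\infty v_\alpha)^s$, where $v_\alpha$ is the volume of a ball of radius $9\alpha$. Summing over $s\ge1$ and over both sides proves (b) for a small $\alpha$ independent of $n$.

Let the contexts be close. The path that follows $P_+$ in the window and the diagonal outside it has cost near $2(2\alpha)^q$. This is less than $(5\alpha)^q$ when $e$ and $U$ are small. So $|x_i-y_j|\le5\alpha$ at every point of an optimal path. Also, $x_h$ and $y_h$ lie within $2\alpha$ of $\tilde x_h$ for every $h$.

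Suppose that the first point of this path with $\max(i,j)=i_0$ is not $(i_0,i_0)$. Let $(j,j)$ be the last diagonal point before it. In between, the path stays strictly on one side of the diagonal. So it pairs each $h\in(j,i_0]$ with some $k_h\in[j,h)$, in nondecreasing order. This is a left chain, contrary to safety.

The path therefore enters the window at its corner, from $(i_0-1,i_0-1)$ if $i_0>1$. It leaves the window in the same way, and (6) follows. ∎

### B.3 End of the proof

Take the tie of Lemma B.3 and the measures $\pi,\pi'$ of Lemma B.2.

*Planting the window.* Cut the series into blocks of length $\ell+2\ell'$, ignoring any remainder. Let $\Pi$ be the law of a block whose collar samples are independent and uniform in the unit ball, and whose window independently has law $(\pi+\pi')/2$. This law has a bounded density with compact support.

Given the signal, the blocks of $X$ are independent. Since $f$ is positive and continuous and the signal is bounded, the law of each block dominates $\vartheta\Pi$, for some $\vartheta\in(0,1/2]$ independent of $n$ and of the signal. We can therefore generate $X$ as follows. Mark each block independently with probability $\vartheta$. Draw the marked blocks from $\Pi$ and the others from the residual laws.

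Let $J$ be the first marked block, if there is one, and let $\xi$ be the context of its window. Given $\xi$, the window has law $(\pi+\pi')/2$. A residual law is at most twice the original law. So when $\ell'=0$, the density bound of Lemma B.3(b) holds given $J$.

Choose $j_0$ with $(1-\vartheta)^{j_0}\le\varepsilon$, and set $n_0=j_0(\ell+2\ell')$. Let $E$ be the set of series whose samples have norm at most $Cn$. Choose the constant $C$ so large that it bounds the samples in $V$ and $V'$ and that, by Markov's inequality,
$$\mu(E^c)\le\tfrac12\vartheta(1-\vartheta)^{j_0}\le\varepsilon .$$
With probability $\mathfrak m\ge1-3\varepsilon$, we have $J\le j_0$, and the context is safe with samples bounded by $Cn$. Partition these contexts into finitely many cells of mutually close contexts. Discard the null cells, and let $p_i$ be the probabilities of the others.

*Pairing the series.* Let $\mu_i$ and $\mu_i'$ be the laws of $\xi[x]$ when $\xi$ is conditioned on cell $i$ and $x$ has law $\pi$ or $\pi'$. Then $\mu\ge\sum_ip_i(\mu_i+\mu_i')/2$. Define
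$$\Xi=\sum_i\frac{p_i}2\,(\mu_i\otimes\mu_i'+\mu_i'\otimes\mu_i).$$
This measure has mass $\mathfrak m$, its marginals are at most $\mu$, and
$$\mu\otimes\mu\ge\tfrac12(\min_ip_i)\,\Xi .$$
It is a mixture of copies of $\pi\otimes\pi'$ and $\pi'\otimes\pi$, indexed by pairs of close safe contexts. Call these copies *fibres*. Each lies in $E\times E$, and on each the distance has the form (6), up to exchanging the two series.

Let $\mu(S)+\mu(S')\ge1+5\varepsilon$. On a fibre, let $\Omega\le2$ be the sum of the measures of the sections of $S$ and $S'$. Integrating over the fibres,
$$\int(\Omega-1)\ge\mu(S)+\mu(S')-2(1-\mathfrak m)-\mathfrak m\ge2\varepsilon .$$
The fibres with $\Omega\ge1+\varepsilon$ thus have total mass at least $\varepsilon$. A function of rank at most $k$ has rank at most $k$ on each fibre. Lemma B.2 now gives
$$\iint_{S\times S'}\big(\mathbf 1_{E\times E}\,\varphi(\delta)-F\big)^2d\mu\,d\mu\ge\tfrac12(\min_ip_i)\,\varepsilon\,c_1k^{-\varepsilon}.$$
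Dividing the kernel by $D=1+\sup_{E\times E}|\varphi(\delta)|$ makes it $(5\varepsilon,c)$-rough for some $c>0$.

Finally, suppose that $w<\infty$ and $\varphi(s)=s$. Closeness is then unnecessary in (6), and the constant $\kappa$ can be absorbed into $F$ by raising its rank by one. So we may use a single cell for each value of $J\le j_0$. Then $p_i\ge\frac12\vartheta(1-\vartheta)^{j_0}$ and $D=O(n^{q+1})$, which gives $c=c_0n^{-2q-2}$. ∎

## References

[1] P.-F. Marteau and S. Gibet, "On recursive edit distance kernels with application to time series classification," *IEEE Trans. Neural Netw. Learn. Syst.* 26, 2015. arXiv:1005.5141.

[2] H. Sakoe and S. Chiba, "Dynamic programming algorithm optimization for spoken word recognition," *IEEE Trans. Acoust. Speech Signal Process.* 26, 1978.

[3] L. Chen and R. Ng, "On the marriage of Lp-norms and edit distance," *Proc. VLDB*, 2004.

[4] P.-F. Marteau, "Time warp edit distance with stiffness adjustment for time series matching," *IEEE Trans. Pattern Anal. Mach. Intell.* 31, 2009.

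[5] C. Cortes, P. Haffner and M. Mohri, "Positive definite rational kernels," *Proc. COLT*, 2003.

[6] M. Cuturi, J.-P. Vert, Ø. Birkenes and T. Matsui, "A kernel for time series based on global alignments," *Proc. ICASSP*, 2007.

[7] Y. Chen, E. Garcia, M. Gupta, A. Rahimi and L. Cazzanti, "Similarity-based classification: concepts and algorithms," *J. Mach. Learn. Res.* 10, 2009.

[8] E. Bogomolny, O. Bohigas and C. Schmit, "Spectral properties of distance matrices," *J. Phys. A* 36, 2003.

[9] A. Kroshnin, T. Ma and E. Stepanov, "On the signature of squared distance matrices of metric measure spaces," preprint, 2025.

[10] V. Koltchinskii and E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli* 6, 2000.

[11] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," arXiv:1202.3155.

[12] Y. Do and V. Vu, "The spectrum of random kernel matrices: universality results for rough and varying kernels," arXiv:1206.3763.

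[13] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.* 35, 1964.

[14] L. Lovász and B. Szegedy, "Szemerédi's lemma for the analyst," *Geom. Funct. Anal.* 17, 2007.

[15] L. Hörmander, "Oscillatory integrals and multipliers on $FL^p$," *Ark. Mat.* 11, 1973. See also E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993, Chapter IX, §1.

[16] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[17] B. J. Jain and D. Schultz, "Optimal warping paths are unique for almost every pair of time series," arXiv:1705.05681.

[18] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.
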